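# Lot Sizing with Short Regeneration Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Koca, Yaman and Aktürk handle large lot-sizing problems with piecewise concave production costs by forbidding regeneration intervals longer than $\nu$ periods. We determine what this restriction costs. We assume a time-invariant nondecreasing production cost whose cost per unit is smallest exactly at the lot sizes $C,\dots,kC$, and a small linear holding cost $h$. Demands are i.i.d. in $[0,kC]$, with a bounded density that is bounded away from zero on some interval.

The long-run error per period is of order $\nu^{-2}$ until $\nu$ reaches the scale $\Lambda=1/(h\log^{3/4}(1/h))$. This is also the scale at which the heuristic starts to beat the rule of producing only full lots. For costs with a fixed charge $f$ per lot and $1\ll\nu\ll\Lambda$, the error is asymptotic to $2f/\nu^2$, whatever the demand density. As the horizon $n$ grows, the heuristic is exact with high probability once $\nu$ is a large multiple of $\log n/(h^2\log^3(1/h))$. For fixed charges and demands uniform on $[0,kC]$, this order is necessary.

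**Keywords:** lot sizing; piecewise concave production cost; regeneration intervals; probabilistic analysis; up-right matching.

## 1 Introduction

Lot-sizing algorithms usually assemble a production plan from regeneration intervals, the stretches between consecutive periods with no stock. Long intervals account for most of the computation, so it is tempting to leave them out. In this paper, we ask how much is lost by doing so when the production cost is piecewise concave.

Florian and Klein (1971) use regeneration intervals to solve the constant capacity problem, and Swoveland (1975) describes their structure under piecewise concave costs. For $n$ periods and $m$ time-invariant breakpoints, Koca et al. (2014) give an $O(n^{2m+3})$ algorithm. Ou (2017) obtains $O(n^{m+2}\log n)$ for piecewise linear costs. Papadopoulos (2026) obtains $O(n^{m+2})$ expected time for piecewise concave costs with a randomized algorithm.

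For long horizons, Koca et al. (2014) restrict their algorithm to intervals of at most $\nu$ periods, which takes $O(n\nu^{2m+2})$ time. They test this heuristic with time-invariant costs, a small holding cost and i.i.d. demands. They give no error bound and leave the choice of $\nu$ to the user.

The closest guarantees concern heuristics that divide the horizon at prescribed periods (Bitran et al., 1984; Federgruen et al., 2007). Such arguments charge a constant for each cut and lead to an error of order $1/\nu$ per period. The heuristic of Koca et al. chooses its own cuts, and we know of no analysis of the value of that freedom.

We give such an analysis for nondecreasing production costs and continuous demands, under assumptions (A1) and (A2) below and for small $h$.

- Up to constant factors in each term, the heuristic's cost per period is that of the full-lot rule, plus $\nu^{-2}$, minus $h^2\log^{3/2}(1/h)$. This holds for every $\nu$ (Theorem 4.3).
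- With a fixed charge $f$ per lot, the error is $(2f+o(1))/\nu^2$ for $1\ll\nu\ll 1/(h\log^{3/4}(1/h))$ (Theorem 4.4).
- With high probability, a value $\nu=O(\log n/(h^2\log^3(1/h)))$ gives an optimal plan. This order is sharp for fixed charges and demands uniform on $[0,kC]$ (Theorems 5.1 and 5.2).

The logarithms come from two theorems on random planar matchings, due to Shor (1986) and Leighton and Shor (1989), who applied them to bin packing; see also Rhee and Talagrand (1988). We also borrow the first-moment count used for increasing subsequences (Hammersley, 1972), and standard symmetrization and coupling arguments.

Section 2 states the model and represents plans by curves. Section 3 estimates the holding cost that a curve can save. Section 4 treats the error of the heuristic and Section 5 its exactness. Section 6 concludes.

## 2 Problem definition and properties of production plans

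A *plan* consists of lots $x_t\ge0$ and stocks $s_t\ge0$ with $s_{t-1}+x_t=d_t+s_t$ and $s_0=s_n=0$. Its cost is $\sum_{t=1}^n(p(x_t)+hs_t)$. All demands are known when the plan is made.

The function $p$ is nondecreasing, has $p(0)=0$, and is finite and concave on each closed interval between the breakpoints $0=b^0<\dots<b^m$. Either it is also finite and concave on $[b^m,\infty)$, or $b^m$ is a capacity. As $p$ is nondecreasing, requiring $s_n=0$ loses nothing. We assume the following throughout.

**(A1)** The ratio $p(x)/x$ attains its minimum $c>0$ exactly at $C,2C,\dots,kC$, for some $k\ge1$.

**(A2)** The demands are i.i.d. in $[0,kC]$. Their density is bounded, and is bounded away from zero on some interval.

An interval $[j,l]$ is a *regeneration interval* if $s_{j-1}=s_l=0$ and the stocks in between are positive. A period is *fractional* if its lot is not a breakpoint.

**Theorem 2.1** [Swoveland (1975)] *Some optimal plan has at most one fractional period in each regeneration interval.*

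A *$\nu$-plan* has no regeneration interval longer than $\nu$ periods. By Theorem 2.1, applied to each interval, the heuristic returns a cheapest $\nu$-plan. Let $z_\nu(n)$ be its expected cost. Plans can be concatenated, so
$$z_\nu:=\lim_n z_\nu(n)/n=\inf_n z_\nu(n)/n .$$
The unrestricted optimum is $z_\infty$. The *full-lot rule* produces multiples of $C$ as late as possible. Its stock tends to the uniform distribution on $[0,C)$ by (2) below, so its cost per period is $z^F=c\,\mathbb E d_1+hC/2$.

We write $K$ and $\kappa$ for large and small positive constants that may change from line to line. They depend only on $p$, the demand distribution and any parameter shown as a subscript. The same applies to the bound implied by "$h$ is small". We put
$$\Lambda=\frac1{h\log^{3/4}(1/h)},$$
and in all proofs we choose units so that $C=1$.

Let $\{x\}$ be the fractional part of $x$, $[x]$ a nearest integer, and $\|x\|=|x-[x]|$. The *excess* of a lot is $\bar p(x)=p(x)-cx$. On a bounded piece, $\bar p$ is concave, positive in the interior, and at least its linear interpolant at the ends and the midpoint. On an unbounded piece it is also nondecreasing. Hence $\bar p$ is bounded away from zero outside any neighborhood of $\{0,\dots,k\}$, and for some $a>0$,
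$$\bar p(x)\ge a\|x\|,\qquad \varphi(\delta):=\max_{1\le j\le k}\bar p(j-\delta)\le c\delta\quad(0\le\delta\le1).\tag{1}$$
The second inequality holds because $p$ is nondecreasing.

The positions $U_t=-(d_1+\dots+d_t)\bmod 1$ form a random walk on the circle. Let $q_j$ be its $j$-step density. By (A2), there are constants $\rho$, $r$ and $\eta\in(0,1)$ with
$$q_j\le\rho,\qquad q_j\ge\eta\ \ (j\ge r),\qquad |q_j-1|\le Ke^{-\kappa j}.\tag{2}$$
The last bound follows because each group of $r$ steps is, with probability $\eta$, a uniform rotation.

A *curve* is a real sequence $w=(w_t)$ on an interval of periods. It *touches* $t$ if $w_t\equiv U_t\pmod 1$. With $\psi(u)=\frac12-\{u\}$, its *saving* and *variation* are
$$S(w)=\sum_t\psi(U_t-w_t),\qquad V(w)=\sum_t|w_{t+1}-w_t|.$$

For a plan, let $X=\sum_t\bar p(x_t)$. Its *reduced cost* $R=X+h\sum_t(s_t-\frac12)$ is its cost minus $c\sum_t d_t+hn/2$. Its curve is $w_t=\sum_{u\le t}([x_u]-x_u)$. Since $s_t\equiv U_t-w_t$ and $s_t\ge0$, this curve touches every period with zero stock, and
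$$R\ge X-hS(w),\qquad X\ge aV(w).\tag{3}$$
The next lemma turns curves back into plans.

**Lemma 2.2** *Consider plans for the periods $j+1,\dots,l$ with $s_j=s_l=0$.*

*(a) There is one with $s_t\le\{U_t-U_l\}$ for all $t$ and $X\le\varphi(\{U_l-U_j\})$.*

*(b) For every nondecreasing curve $w$, there is one with $s_t\le\{U_t-w_t\}$ for all $t$ and $R\le c(V(w)+2)-hS(w)$.*

**Proof.** (a) Put $\sigma_t=\{U_t-U_l\}$. Each number $\sigma_t+d_t-\sigma_{t-1}$ is an integer in $[0,k]$. Define $s_t=\min\{\sigma_t,\ s_{t-1}+k-d_t\}\ge 0$, and let $u$ be the first period after $j$ with $s_u=\sigma_u$.

Lots before $u$ equal $k$. After $u$ we have $s_t=\sigma_t$, so the lots are integers in $[0,k]$. The lot $x_u$ is at most $k$ by construction and is nonnegative because $s_{u-1}\le\sigma_{u-1}$. Finally, $x_u\equiv U_j-U_l$, which gives the bound on $X$.

(b) Put $v_t=w_t+\{U_t-w_t\}$. Let $t_1<t_2<\dots$ be the periods with $v_t=\min_{u\ge t}v_u$; the last of them is $l$. Set $t_0=j$ and apply (a) between consecutive $t_i$. For $t_{i-1}<t\le t_i$ we have $w_t\le v_{t_i}\le v_t$, so $s_t\le v_t-v_{t_i}\le\{U_t-w_t\}$. By (1), $X\le c(1+v_l-v_{t_1})\le c(V(w)+2)$. $\square$

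## 3 Savings in holding cost

In this section, we show that the largest saving of a curve of bounded variation over $N$ periods is of order $\sqrt N\log^{3/4}N$. The matching theorems concern independent points, so we have to transfer them to the walk.

### 3.1 Upper bound on the saving

**Theorem 3.1** [Leighton and Shor (1989)] *Fix $\alpha>0$ and let $M$ be a perfect square. With probability at least $1-M^{-\alpha}$, $M$ independent uniform points in the unit square can be assigned one-to-one to the cells of the regular $\sqrt M\times\sqrt M$ grid so that each cell lies within distance $K_\alpha M^{-1/2}\log^{3/4}(M+1)$ of its point.*

**Lemma 3.2** *Let $Y_1,\dots,Y_M$ be independent and uniform on $[0,1)$. With probability at least $1-KM^{-30}$, every curve $w$ satisfies*
$$\Big|\sum_i\psi(Y_i-w_i)\Big|\le K\sqrt M\log^{3/4}(M+1)\,(1+V(w)).$$

**Proof.** By discarding at most $2\sqrt M$ terms, we may assume that $M$ is a square. Let $\tau_1<\dots<\tau_M$ be the order statistics of an independent uniform sample. Apply Theorem 3.1 to the points $(\tau_i,Y_i)$, and call the distance bound $\epsilon$.

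Extend $w$ to a step function with $w(\tau_i)=w_i$. Let $\beta(\tau)$ be $\epsilon$ plus the variation of $w$ on $[\tau-\epsilon,\tau+\epsilon]$. For $(\tau,y)$ in the cell of point $i$,
$$|\psi(Y_i-w_i)-\psi(y-w(\tau))|\le\beta(\tau)+\mathbf 1\{\|y-w(\tau)\|\le\beta(\tau)\}.$$
The function $\psi(y-w(\tau))$ has integral zero over the square. The sum is therefore at most $3M\int\beta\le3M\epsilon(1+2V(w))$ in absolute value. $\square$

**Lemma 3.3** *Fix $\epsilon>0$. If $h$ is small enough in terms of $\epsilon$, then over $n\ge\Lambda^2$ periods*
$$\mathbb E\sup_w\big(h|S(w)|-\epsilon V(w)\big)\le K_\epsilon\, n/\Lambda^2 .$$

**Proof.** We first show that over $N$ periods
$$\mathbb E\sup_w\big(|S(w)|-\Gamma_NV(w)\big)\le\Gamma_N,\qquad \Gamma_N=K\sqrt N\log^{3/4}(N+1).\tag{4}$$
Passing to a subsequence does not increase variation, so it suffices to treat one residue class of periods modulo $r$. The supremum is invariant under rotation, so we may take the first position to be uniform and call it a *refresh*. By (2), each later step is independently a refresh, that is, a uniform rotation, with probability $\eta$.

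Condition on the refresh times and on all other steps. The $M_i$ positions that lie exactly $i$ steps after the latest refresh are then independent and uniform. By the Cauchy–Schwarz inequality,
$$\sum_i\sqrt{M_i}\le K\Big(\sum_i(i+1)^2M_i\Big)^{1/2}.$$
The inner sum is at most the sum of the cubes of $N$ independent geometric variables. By Chebyshev's inequality it is at most $KN$, except with probability $K/N$. In that case we use $|S|\le N$.

Otherwise we apply Lemma 3.2 to each nonempty group. There are at most $K\sqrt N$ groups, and the exceptional event of each contributes at most $K$ in expectation. This proves (4).

Now take $N=\lfloor\kappa_\epsilon\Lambda^2\rfloor$ with $\kappa_\epsilon$ so small that $h\Gamma_N\le\epsilon$. Split the horizon into $\lceil n/N\rceil$ blocks of at most $N$ periods and add up (4). $\square$

### 3.2 Lower bound on the saving

We use the lower bound for up-right matching in its equivalent form given by Hall's theorem.

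**Theorem 3.4** [Shor (1986)] *Let $Y_1,\dots,Y_M$ be uniform on $[0,1]$ and let $\varepsilon_1,\dots,\varepsilon_M$ be uniform signs, all independent. Then*
$$\mathbb E\max_{0\le g_1\le\dots\le g_M\le1}\sum_i\varepsilon_i\mathbf 1\{Y_i<g_i\}\ge\kappa\sqrt M\log^{3/4}M .$$

**Lemma 3.5** *Let $N$ be odd and large. Let $\mathcal T\subseteq[1,N]$ be invariant under $t\mapsto N+1-t$ and contain at least $N/8$ even periods. Let $v$ be real, and let $\theta$ be uniform on $[0,1)$ and independent of the demands. There is a nondecreasing curve $g$ with values in $[0,1]$, determined by $\theta$ and $(U_t)_{t\in\mathcal T}$, such that*
$$\mathbb E\sum_{t\in\mathcal T}\psi(U_t-\theta-vt-g_t)\ge\kappa\sqrt N\log^{3/4}N .$$

**Proof.** The walk $Y_t=\{U_t-\theta-vt\}$ is stationary. Its step density $q$ is at least some $\eta_1>0$ on an arc of rational length $2\gamma<1$. Put $G(g)=\sum_{t\in\mathcal T}\psi(Y_t-g_t)$. All suprema below are over nondecreasing $g$ with rational values in $[0,\gamma]$. It suffices to bound $\mathbb E\sup G$, since we can choose $g$ within $1$ of the supremum.

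The walk $\gamma-Y_{N+1-t}$ has the same law as $Y$. Replacing $Y$ by this walk and $g_t$ by $\gamma-g_{N+1-t}$ almost surely changes the sign of $G$. Hence $\mathbb E\sup G=\mathbb E\sup(-G)$.

There are arcs $A^-,A^+$ of length $\gamma$ such that $q(u-u^-)q(u^+-u)\ge\eta_1^2$ on $A^-\times[0,\gamma]\times A^+$. If $t\in\mathcal T$ is even and $(Y_{t-1},Y_t,Y_{t+1})$ lies in this box, *mark* $t$ independently with probability
$$\eta_1^2\big/\big(q(Y_t-Y_{t-1})\,q(Y_{t+1}-Y_t)\big).$$
The joint density of positions and marks is constant in each marked position. So, given the marks and the unmarked positions, the marked positions are independent and uniform on $[0,\gamma]$. Their number $M\le N$ has mean at least $\eta_1^2\gamma^3N/8$. Thus $M\ge\kappa N$ with probability at least $\kappa$.

Redraw the marked positions to obtain a walk $Y'$ with the same law, and define $G'$ accordingly. For $u,g\in[0,1)$ we have $\psi(u-g)=\frac12-u+g-\mathbf 1\{u<g\}$. Therefore
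$$2\,\mathbb E\sup G\ge\mathbb E\sup(G-G')=\mathbb E\sup_g\sum_{t\text{ marked}}\varepsilon_t\big(\mathbf 1\{Y'_t<g_t\}-\mathbf 1\{Y_t<g_t\}\big),$$
where the independent signs arise from exchanging $Y_t$ and $Y'_t$ at random.

By Jensen's inequality, replacing $\mathbf 1\{Y_t<g_t\}$ by its mean $g_t/\gamma$ does not increase the right side. The supremum of $\sum\varepsilon_tg_t/\gamma$ is the largest suffix sum of the signs, whose mean is at most $2\sqrt M$. By Theorem 3.4, the right side is at least $\kappa\sqrt N\log^{3/4}N-2\sqrt N$. $\square$

## 4 Error of the heuristic

### 4.1 A plan with short regeneration intervals

The curve of Lemma 3.5 need not touch the walk often. We will move it slightly so that it does. The following lemma shows that this preserves its saving.

**Lemma 4.1** *Let $B$ be a positive integer and consider $\ell^2$ periods. There is a random variable $W\ge0$ with $\mathbb EW\le K_B\ell$ such that all nondecreasing curves $w,y$ with values in $[0,B]$ satisfy*
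$$|S(w)-S(y)|\le K\sum_t|w_t-y_t|+W .$$

**Proof.** Split the periods into $\ell$ windows of length $\ell$. Call a curve *coarse* if it is nondecreasing, constant on windows, and takes values in $\ell^{-1}\mathbb Z\cap[0,B]$. There are at most $2^{(B+1)\ell}$ coarse curves.

For coarse curves $w^-\le w^+$, let $D=\sum_t(w_t^+-w_t^-)$, and let $H$ count the periods with $U_t\in[w^-_t,w^+_t]$ modulo $1$. Conditioning successively on the past and using (2) gives $\mathbb Ee^{H}\le e^{2\rho D}$. The maximum of $H-2\rho D$ over all pairs is nonnegative, and its mean is at most the logarithm of the number of pairs, hence at most $2(B+1)\ell$.

By rounding, $w$ and $y$ lie between two coarse curves with $D\le\sum_t|w_t-y_t|+2(B+1)\ell$. Also $|S(w)-S(y)|\le\sum_t|w_t-y_t|+H$. The lemma follows. $\square$

**Lemma 4.2** *For all sufficiently large $\nu$ and all $h>0$,*
$$z_\nu-z^F\le K\nu^{-2}-\kappa h\,\nu^{-1}\log^{3/4}\nu .$$

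**Proof.** Let $\ell$ be the largest odd integer not exceeding $\nu/3$. Split $N=\ell^2$ periods into $\ell$ windows of length $\ell$, and let $\mathcal T$ be the union of the odd-numbered windows. Let $A$ be a constant integer chosen below. Take $g$ from Lemma 3.5 with $v=A/N$, and put $w_t=\theta+At/N+g_t$.

Condition on $\theta$ and $(U_t)_{t\in\mathcal T}$. Then $w$ is fixed, and the even windows are independent bridges of the walk with $\ell+1$ steps. We need two consequences of (2).

First, the $j$th position of a bridge has density $q_jq_{\ell+1-j}/q_{\ell+1}=1+O(e^{-\kappa j}+e^{-\kappa(\ell-j)})$. Since $\psi$ has mean zero, each even window contributes $O(1)$ to $\mathbb ES(w)$. Thus
$$\mathbb ES(w)\ge\kappa\ell\log^{3/4}\ell-K\ell.\tag{5}$$

Second, the first $\ell+1-r$ positions of a bridge have density at most $\rho/\eta$ relative to the free walk. Looking at every $r$th position, we see that a bridge misses a given arc of length $u$ with probability at most $Ke^{-\kappa\ell u}$.

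We now choose one period in each even window. Let $\hat w_i$ be the value of $w$ at the end of window $2i$, and put $\hat y_0=-\infty$. Let $\hat y_i$ be the least number that is at least $\max\{\hat y_{i-1},\hat w_i\}$ and is congruent to a position $U_{t_i}$ in window $2i$. Since $\hat w_i-\hat w_{i-1}\ge2A/\ell$, the differences $Z_i=\hat y_i-\hat w_i\ge0$ satisfy
$$Z_i\le(Z_{i-1}-2A/\ell)^++\xi_i,\qquad \xi_i=\hat y_i-\max\{\hat y_{i-1},\hat w_i\}.$$

By the second consequence, $e^{\lambda\ell\xi_i}$ has conditional mean at most $K_1$ given the earlier bridges, for constants $\lambda,K_1>0$ that do not depend on $A$. Choose $A$ with $K_1e^{-2\lambda A}\le\frac12$. Then
$$\mathbb Ee^{\lambda\ell Z_i}\le K_1+\tfrac12\mathbb Ee^{\lambda\ell Z_{i-1}},$$
so $\mathbb Ee^{\lambda\ell Z_i}\le2K_1$ and $\mathbb EZ_i\le K/\ell$ for all $i$.

Define $y_t=w_t$ before $t_1$, and afterwards $y_t=\hat y_i$, where $t_i$ is the latest chosen period up to $t$. This curve is nondecreasing and touches every $t_i$. It has $\mathbb EV(y)\le K$ and
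$$\sum_t|y_t-w_t|\le3\ell\Big(\sum_iZ_i+2V(w)\Big),$$
where the right side has mean at most $K\ell$. Except with probability $Ke^{-\kappa\ell}$, both curves lie in $[0,A+3]$. By Lemma 4.1, (5) also holds for $y$, with a larger $K$.

Lemma 2.2(b) turns $y$ into a plan with zero stock at every $t_i$. This is a $\nu$-plan, and for large $\ell$ its expected reduced cost is at most $K-\kappa h\ell\log^{3/4}\ell$. Finally, $z_\nu\le z_\nu(N)/N$. $\square$

### 4.2 Cost per period

**Theorem 4.3** *Under (A1) and (A2), for small $h$ and every $\nu\in\{1,2,\dots,\infty\}$,*
$$\frac{\kappa}{\nu^2}-Kh^2\log^{3/2}\frac1h\ \le\ z_\nu-z^F\ \le\ \frac K{\nu^2}-\kappa h^2\log^{3/2}\frac1h .$$

**Proof.** Note that $h^2\log^{3/2}(1/h)=\Lambda^{-2}$. For the upper bound, let $\nu_1=\lceil B\Lambda\rceil$ with $B$ a large constant. For small $h$ we have $h\log^{3/4}\nu_1\ge1/(2\Lambda)$, so Lemma 4.2 gives $z_{\nu_1}-z^F\le-\kappa\Lambda^{-2}$. This settles $\nu\ge\nu_1$, because $z_\nu$ is nonincreasing.

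For $\nu<\nu_1$ we have $z_\nu-z^F\le K\nu^{-2}$, by Lemma 4.2 for large $\nu$ and by $z_\nu\le p(k)$ otherwise. This is at most $2K\nu^{-2}-K\nu_1^{-2}$.

For the lower bound, (3) gives
$$R\ge\tfrac12X-\big(hS(w)-\tfrac a2V(w)\big).$$
By Lemma 3.3, it remains to show for finite $\nu$ that, with probability tending to one, every $\nu$-plan has $X\ge\kappa n/\nu^2$.

Such a plan has at least $J=\lfloor n/\nu\rfloor$ regeneration intervals. If $D_1,\dots,D_J$ are the total demands of the first $J$ of them, then $X\ge a\sum_i\|D_i\|$ by (1). There are at most $\nu^J$ choices of their lengths. For each choice, the $\|D_i\|$ are independent with densities at most $2\rho$, so
$$\mathbb P\Big(\sum_i\|D_i\|\le u\Big)\le(2\rho u)^J/J!.$$
For $u=J/(12\rho\nu)$, the union bound is at most $2^{-J}$. $\square$

Consequently, for $\nu\le\kappa\Lambda$ the error $z_\nu-z_\infty$ is $\Theta(\nu^{-2})$ and the heuristic is worse than the full-lot rule. For $\nu\ge K\Lambda$, it obtains at least a constant fraction of the optimal improvement over that rule.

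### 4.3 Special case: fixed charges

We now add the following assumption.

**(A3)** The function $p$ jumps upward immediately to the right of each of $0,C,\dots,kC$, where a capacity counts as a jump. It has the same left derivative $p'$ at $C,\dots,kC$.

Put $f=(c-p')C$. With capacity $C$, a setup cost and a linear variable cost, $f$ is the setup cost. Another example is the first cost function tested by Koca et al. (2014), which charges 3000 for up to 800 units and 6000 for up to 1600 units. There $k=2$ and $f=3000$.

By concavity and (1), $\varphi(\delta)\le f\delta+K\delta^2$. Moreover, for each $\epsilon\in(0,1)$ there is $\beta_\epsilon>0$ such that
$$\bar p(x)<\beta_\epsilon\quad\Longrightarrow\quad x\le[x]\ \text{ and }\ \bar p(x)\ge(1-\epsilon)f\,([x]-x).\tag{6}$$

**Theorem 4.4** *Under (A1)–(A3), if $h\to0$, $\nu\to\infty$ and $\nu/\Lambda\to0$, then*
$$z_\nu-z_\infty=\frac{2f+o(1)}{\nu^2}.$$

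**Proof.** By Theorem 4.3, we may replace $z_\infty$ by $z^F$. Fix $\epsilon\in(0,1)$ and a large integer $T$, and split the horizon into *stretches* of $T\nu$ periods.

A *chain* in a stretch consists of periods $t_1<\dots<t_q$ with gaps at most $\nu$, together with levels $y_1\le\dots\le y_q$ such that $y_i\equiv U_{t_i}$. For $\alpha\in\{\frac12,1\}$, let $H_\alpha(y)$ be the least value of $y_q-y$ over chains with $y_1\ge y$ that start in the first $\alpha\nu$ periods and end in the last $\alpha\nu$ periods. We claim that for large $\nu$, for every $y$ and conditionally on all earlier stretches,
$$|\mathbb E[\nu H_\alpha(y)]-2T|\le K,\qquad\mathbb E[(\nu H_\alpha(y))^2]\le K_T.\tag{7}$$

For the second bound, split the stretch into windows of $\lfloor\nu/4\rfloor$ periods. In each window take the lowest available level above the previous one. By (2), each rise exceeds $u/\nu$ with conditional probability at most $e^{-\kappa u}$, and there are at most $5T$ rises.

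For the first bound, count time from the start of the stretch and consider the points $(t/\nu,\ \nu\{U_t-y\})$. By (2), the joint density of $j$ positions is at most $\rho^j$. It tends to $1$ when their periods are at least $\sqrt\nu$ from each other and from the start. Hence the factorial moments converge to those of a unit Poisson process on $[0,T]\times[0,\infty)$, and the points converge to that process, uniformly in $y$ and the past. The minimal height of a chain is almost surely continuous at the limit. By the second bound, its mean converges too.

In the Poisson process, reveal the points in order of height and record the latest time $\tau$ at which a chain can end. The first admissible point appears after an expected height of at most $2$. While $\tau<T-1$, the value of $\tau$ changes exactly when a point appears in $(\tau,\tau+1]$. This happens at rate $1$, and the advance is uniform on $(0,1]$. By Wald's identity, reaching $T-1$ takes expected height $2T+O(1)$. Reaching $T-\frac12$ takes at most $2$ more in expectation. This proves (7).

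*Upper bound.* Starting from level $0$, join optimal chains for $\alpha=\frac12$ in successive stretches. Apply Lemma 2.2(a) between consecutive chain periods and at the two ends of the horizon. We obtain a $\nu$-plan with $X\le c+\sum(fH+KH^2)$, where the sum is over stretches. It satisfies $R\le X-hS(y)$ for a curve with $V(y)\le1+\sum H$. By (7) and Lemma 3.3,
$$\nu^2(z_\nu-z^F)\le(f+\epsilon)(2+K/T)+K_T/\nu+K_\epsilon\nu^2/\Lambda^2 .$$

*Lower bound.* Consider a group of $J=\lceil\sqrt\nu\rceil$ stretches. From a starting level $y^0$, define $y^i=y^{i-1}+H_1(y^{i-1})$ using stretch $i$. By (7) and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$y^J-y^0\ge J(2T-K-1)/\nu$$
except with probability $e^{-J/(2K_T)}$. With probability $1-o(1)$, this holds for all $y^0\in\nu^{-1}\mathbb Z$, since only $y^0\bmod1$ matters.

On this event, take any $\nu$-plan. If some lot in the group has excess at least $\beta_\epsilon$, the group has excess at least $\beta_\epsilon$. Otherwise, by (6), the plan's curve is nondecreasing on the group, and its zero-stock periods form a chain in each stretch. Round its initial value down to $y^0\in\nu^{-1}\mathbb Z$. By induction, the curve is at least $y^i$ at the end of stretch $i$.

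Since $J/\nu\to0$, in both cases the group has excess at least $(1-\epsilon)fJ(2T-K-2)/\nu$. By (3), $R\ge(1-\epsilon)X-(hS(w)-\epsilon aV(w))$. Lemma 3.3 then gives
$$\nu^2(z_\nu-z^F)\ge(1-\epsilon)^2f\,(2-K/T)-o(1).$$
Letting $T\to\infty$ and $\epsilon\to0$ in the two limiting bounds completes the proof. $\square$

## 5 Exactness of the heuristic

Let $\nu_n^*$ be the least $\nu$ for which the heuristic returns an optimal plan on $n$ periods. In this section, $h$ is small and fixed and $n\to\infty$. The constants $K$ and $\kappa$ still do not depend on $h$.

### 5.1 A sufficient interval length

We use a standard concentration bound (see, e.g., Paulin, 2015). If a function $\Phi$ of $L$ consecutive positions changes by at most $2$ when one position changes, then for all real $\lambda$,
$$\mathbb Ee^{\lambda(\Phi-\mathbb E\Phi)}\le e^{K\lambda^2L}.\tag{8}$$
Indeed, by (2), two copies of the walk can be coupled to meet within an expected $r/\eta$ steps. The martingale differences of $\Phi$ are therefore bounded, and Hoeffding's lemma applies.

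**Theorem 5.1** *Under (A1) and (A2), for small $h$, with probability tending to one,*
$$\nu^*_n\le\frac{K\log n}{h^2\log^3(1/h)} .$$

**Proof.** Choose $\beta\in(0,c]$ not exceeding the excess of any noninteger breakpoint. For an interval of $L$ periods, define
$$G=\sup_{w\text{ nondecreasing}}\Big(S(w)-\frac chV(w)\Big),\qquad G'=\sup_w\Big(S(w)-\frac\beta h\,\#\{t:w_{t+1}\ne w_t\}\Big).$$
Suppose that this is a regeneration interval of the plan in Theorem 2.1. All but one of the jumps of the plan's curve cost at least $\beta$. So the reduced cost of the interval is at least $-hG'-\beta$. By optimality and Lemma 2.2(b), it is at most $-hG+2c$. Hence $G-G'\le3c/h$. We show that this is unlikely when $L$ is large in terms of $h$.

Choose an odd $N\le K\Lambda^2$ for which the bound in Lemma 3.5 is at least $3c/h$. Apply that lemma to each block of $N$ periods, with $v=0$ and $\mathcal T$ the whole block. Join the curves by adding integers, so that the variation is at most $2$ per block. This gives
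$$\mathbb EG\ge\lfloor L/N\rfloor c/h-N\ge\kappa Lh\log^{3/2}(1/h).$$

Next, let $Q=\lceil h^{-2}\rceil$ and $\lambda=(2h/\beta)\log Q$. Rounding a curve down to multiples of $1/Q$ creates no jumps and lowers $S$ by at most $L/Q$. Modulo $1$, there are at most $\binom LjQ^{j+1}$ rounded curves with $j$ jumps. Each has $\mathbb ES\le K$ by (2). By (8),
$$\mathbb Ee^{\lambda(G'-L/Q)}\le e^{K\lambda+K\lambda^2L}\sum_j\binom LjQ^{1-j}\le Q\,e^{K\lambda+K\lambda^2L+L/Q}.$$
Hence $\mathbb EG'\le KLh\log(1/h)$.

For small $h$, it follows that $\mathbb E(G-G')\ge\kappa Lh\log^{3/2}(1/h)$. Applying (8) to $G-G'$ gives
$$\mathbb P(G-G'\le3c/h)\le\exp\big(-\kappa Lh^2\log^3(1/h)\big).$$
A union bound over at most $n^2$ intervals proves the theorem. $\square$

For fixed costs and demand distribution, the heuristic therefore finds an optimal plan with high probability in $O(n\log^{2m+2}n)$ time.

### 5.2 A necessary interval length

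**Theorem 5.2** *Suppose that (A1) and (A3) hold and that the demands are uniform on $[0,kC]$. For small $h$, with probability tending to one,*
$$\nu^*_n\ge\frac{\kappa\log n}{h^2\log^3(1/h)} .$$

**Proof.** The positions $U_t$ are now independent and uniform. We represent them in $[-\frac12,\frac12)$. We construct a rare pattern on $L$ periods, with $L$ large in terms of $h$, that holds the curve of every optimal plan near $0$.

Let $F(w)=S(0)-S(w)$. For $0\le y\le\frac12$, period $t$ contributes to $F(w)$
$$\mathbf 1\{U_t\in[0,y)\}-y\quad\text{if }w_t=y,\qquad y-\mathbf 1\{U_t\in[-y,0)\}\quad\text{if }w_t=-y.$$

*Step 1: a tilted distribution.* Let $N=\lceil\epsilon^2\Lambda^2\rceil$, where the small constant $\epsilon$ is fixed in Step 4. Let $B$ be a large constant. Choose $\zeta$ between $BN^{-1/2}\log^{3/4}(1/h)$ and twice that value so that $y_0=\zeta^3$ is a power of $2$. Then $\zeta^2=\Theta(h^2\log^3(1/h))$.

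Define a distribution $\pi$ by
$$\pi[0,y)=y+\zeta y^{2/3},\qquad\pi[-y,0)=y-\zeta y^{2/3}\qquad(y_0\le y\le\tfrac12),$$
with density $4$ on $[y_0/2,y_0)$ and no mass in $[-y_0,y_0/2)$. Its density satisfies $\int\pi^2\le1+K\zeta^2$. Draw the positions independently from $\pi$. A period with $|w_t|\ge y_0$ then contributes $\zeta|w_t|^{2/3}$ to $F$ on average.

For each $y\in\{\frac12,\frac14,\dots,2y_0\}$, split time into blocks of length $N_y$, the least power of $2$ that is at least $Ny^{-1/2}$. For small $h$ we have $yN_y\ge h^{-1/3}$, and the largest block length $N_*$ lies in $[\zeta^{-2},h^{-4}]$.

Call a block *typical* if, on each of its subintervals, every monotone curve of constant sign with $y/2<|w_t|\le y$ satisfies
$$\Big|F(w)-\sum_t\zeta|w_t|^{2/3}\Big|\le\Delta_y:=K\sqrt N\,y^{1/4}\log^{3/4}(1/h).$$
A block is typical with probability $1-O(h^{10})$. To see this, apply the quantile transformation, going around the circle from $0$ in the direction given by the sign of $w$. The deviation becomes $\sum_t(\mathbf 1\{Y_t<v_t\}-v_t)$ up to sign, with independent uniform $Y_t$ and monotone $v_t\in[0,2y]$. (For negative $w$ the inequality is weak, which follows by a limit.) This sum equals
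$$\sum_{t:\,Y_t<2y}\Big(\mathbf 1\{Y_t<v_t\}-\frac{v_t}{2y}\Big)+\sum_t\big(\mathbf 1\{Y_t<2y\}-2y\big)\frac{v_t}{2y}.$$

By Chernoff's bound, except with probability $O(h^{10})$, the number of $Y_t<2y$ in every subinterval is within $K\sqrt{yN_y\log(1/h)}$ of its mean. Summation by parts then bounds the second sum. For the first, apply Lemma 3.2 to the $\Theta(yN_y)$ points $Y_t/2y<1$, using $\mathbf 1\{u<v\}-v=\psi(u)-\psi(u-v)$ and extending $v$ by zero.

Thus all blocks inside a block of length $N_*$ are typical with probability at least $\frac12$. All blocks are typical with probability at least $2^{-\lceil L/N_*\rceil}\ge e^{-K\zeta^2L}$.

*Step 2: planted positions.* Let $P=1/(4y_0)$, and let $J$ be the largest integer with $4^J\le\sqrt L$. Give period $iP$ the *rank* $\min\{j,J\}$, where $2^j$ is the largest power of $2$ dividing $i$. Redraw the positions of these periods as follows.

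- A position of rank $j<J$ is uniform on $[4^{-j-1}y_0,\,4^{-j}y_0)$.
- The positions of rank $J$ are uniform on disjoint arcs of length $L^{-2}$ in $[0,1/L)$, arranged to decrease with time.

Redrawing does not decrease any contribution to $F$ with $|w_t|\ge y_0$. Almost surely, the arc $I=[-y_0,1/L]$ contains only the positions of rank $J$.

Suppose that all blocks were typical. Let $w$ be nondecreasing on a subinterval, with values in $[-\frac12,\frac12)$, and let $\omega(w)$ count the periods with $w_t\notin I$. We claim that
$$F(w)\ge\kappa_hL^{-1/2}\omega(w)-K\epsilon/h,\tag{9}$$
where $K$ does not depend on $\epsilon$. The curve spends a single interval of time in each of the following bands.

**Case a.** *The band $y/2<|w_t|\le y$, with a given sign and $y\geq 2y_0$.* On a complete block of length $N_y$, the sum of $\zeta|w_t|^{2/3}$ is at least $\kappa\zeta Ny^{1/6}$. This is at least $2\Delta_y$ if $B$ is large. There are at most two incomplete blocks. So the band contributes at least $y_0/2$ per period, minus $2\Delta_y$. Moreover, $\sum_y\Delta_y\le K\epsilon/h$.

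**Case b.** *The band $(4^{-j}y_0,4^{1-j}y_0]$ for $1\le j<J$, or $(1/L,4^{1-J}y_0]$ for $j=J$.* The positions of rank at least $j$ lie in $[0,w_t)$ and occur every $2^jP$ periods. Suppose that the curve spends $T$ periods in the band, and put $i=\lfloor T/(2^jP)\rfloor$. The contribution is at least
$$i-(i+1)2^{-j}\ge(i+1)2^{-j}-2^{1-j}\ge T/(P\sqrt L)-2^{1-j}.$$

**Case c.** *The band $I$.* Each period contributes at least $-1/L$.

Adding these bounds proves (9).

*Step 3: probability of the pattern.* Let $\mathcal A$ be the event that (9) holds for all such curves and that the positions in $I$ strictly decrease with time. Under the product distribution just constructed, $\mathcal A$ has probability at least $e^{-K\zeta^2L}$. If $\pi_t$ is the density used in period $t$, then
$$\sum_t\log\int\pi_t^2\le K\zeta^2L+\frac{KL}{P}\sum_{j\ge0}2^{-j}\Big(j+\log\frac1{y_0}\Big)+KL^{3/4}\log L\le K\zeta^2L .$$
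By the Cauchy–Schwarz inequality, $\mathcal A$ has probability at least $e^{-K\zeta^2L}$ under the uniform distribution too, with a larger $K$.

Take $L=\lfloor\kappa\zeta^{-2}\log n\rfloor$, so that this probability is at least $n^{-1/2}$. With probability tending to one, $\mathcal A$ occurs in one of $\lfloor n/L\rfloor$ disjoint stretches of length $L$.

*Step 4: a long regeneration interval.* Take such a stretch and any optimal plan. We may assume that the stretch contains zero-stock periods $j<l$ with $l-j\ge L/2$. Otherwise there is already a regeneration interval of at least $L/5$ periods.

Consider the periods $j+1,\dots,l$, and let $w$ be the plan's curve there. Compare the plan with the one that Lemma 2.2(b) gives for the zero curve. By (3),
$$X+hF(w)\le2c .$$
By (6), $w$ decreases at most $X/\beta_{1/2}$ times, and $V(w)\le X/a$. We can therefore cut these periods into at most $K(1+X)$ pieces on each of which $w$ is nondecreasing and, after an integer shift, lies in $[-\frac12,\frac12)$. Applying (9) to each piece gives
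$$X+h\kappa_hL^{-1/2}\omega\le2c+K\epsilon(1+X),$$
where $\omega$ is the total number of periods spent outside $I$.

Fix $\epsilon$ so that $K\epsilon\le\frac12$. Then $X\le4c+1$ and $\omega\le K_h\sqrt L$. There are thus at most $K$ pieces, and one of them contains $\kappa L$ consecutive periods during which $w$ lies in $I$.

There the curve is nondecreasing, while the positions in $I$ strictly decrease. It touches at most one of these periods, so at most one of them has zero stock. Every optimal plan therefore has a regeneration interval of at least $\kappa L$ periods, with a smaller $\kappa$. $\square$

## 6 Conclusion

We analyzed the heuristic that bounds the length of regeneration intervals, for nondecreasing time-invariant costs, a small holding cost and continuous i.i.d. demands satisfying (A1) and (A2). Choosing the cuts makes the error quadratic in $1/\nu$, with constant $2f$ under fixed charges. The heuristic overtakes the full-lot rule at $\nu$ of order $1/(h\log^{3/4}(1/h))$, whereas exactness can require the much larger order $\log n/(h^2\log^3(1/h))$.

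The results are asymptotic, and apart from $2f$ we have not computed their constants. They do not cover integer demands, as used in the experiments of Koca et al. (2014), or costs that are not monotone, such as all-units discounts. We also leave open whether Theorem 5.2 holds for every distribution satisfying (A2).
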